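# On the Number of Points Needed to Test Regularity in Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper measures the distance between two properties of a solution of a constrained extremum problem. The first is calmness [6], which amounts to the exactness of a linear penalty [5]. The second is regularity, namely the existence of a saddle point of the Lagrangian function with multiplier one on the objective. Moldovan and Pellegrini [11] treat both by image space analysis [9]. They propose a Helly-type test for the linear separation of a cone and a set, characterize regularity, and prove that local regularity implies calmness. They also show by an example that neither calmness nor metric regularity implies regularity.

Their Helly-type test and their comparison with calmness lead to a common question. Calmness says that each single point of the image can be separated by a regular hyperplane, with a uniform bound on the multipliers. We call a problem *$k$-calm* if any $k$ points can be so separated simultaneously. With $m$ constraints, Helly's Theorem shows that $(m+1)$-calmness is equivalent to regularity; see Páles [12] for this argument. We ask how far $m+1$ can be lowered when the data are polynomials of low degree.

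The closest results in the literature concern the number of atoms needed to reproduce given moments. For quadratic functions, about $\sqrt{2m}$ atoms suffice, by the rank bound of Barvinok [2] and Pataki [13]. For cubic functions, the standard dimension count (see [8]) gives a lower bound of order $m^{2/3}$. Lower bounds close to the number of moments are obtained by di Dio and Kummer [7] in high degree, from nonnegative polynomials with many isolated zeros. That device is not available near a point in degree three, since the local minimum points of a cubic form a convex set [1]. To our knowledge, the cubic case has not been determined before.

Our main result is that, locally, cubic data allow no improvement at all. For every $m$ we construct a cubic problem in $2m+1$ variables which is locally $m$-calm but not locally regular. The obstruction comes from a chain of different scales. More generally, for cubic problems with $m$ constraints in $N$ variables, the number of points needed to test local regularity is, up to absolute constant factors,
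$$\min\{m,\ \sqrt{mN},\ N^2\}.$$

In Section 2 we show that the separation test of [11, Theorem 2.1] uses too few points, and we give the sharp number for cones with empty interior. Section 3 introduces $k$-calmness, and Section 4 proves the two results above. In Section 5, with no restriction on $N$, we find the exact local number for quadratic data, $\lfloor(\sqrt{8m+17}-1)/2\rfloor$. We also prove that the *global* number for cubic data has order only $m^{2/3}$. In Section 6 we show that, for inequality constraints, $m+1$ points remain necessary under metric regularity and the Mangasarian–Fromovitz condition [10].

We shall use the following notation:

- $O$ is the origin, $e_i$ is the $i$-th unit vector, and $B_\varepsilon$ is the closed Euclidean ball with centre $O$ and radius $\varepsilon$;
- aff, conv, ri and dist denote affine hull, convex hull, relative interior and Euclidean distance;
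- $\langle\cdot,\cdot\rangle$ is the scalar product of vectors or the trace product of symmetric matrices, and $A\succeq0$ means that $A$ is positive semidefinite;
- $\mathrm{ev}_x$ is the functional $P\mapsto P(x)$;
- $c_P$ is the homogeneous part of degree three of a polynomial $P$.

## 2 The Helly number for separation from a cone

Let $C\subseteq\mathbb R^n$ be a nonempty convex cone with apex at $O$. Let $p:=\dim C^\perp$, and let proj be the orthogonal projection on $C^\perp$. Let $S\subseteq\mathbb R^n$ be nonempty, with $s:=\dim\operatorname{aff}S$. The sets are *separable* if some $a\ne O$ satisfies $\langle a,x\rangle\ge0\ge\langle a,y\rangle$ for all $x\in C$, $y\in S$.

Theorem 2.1 of [11] tests separability on sets of $s+1$ affinely independent points of $S$. It examines only those sets whose projections have $O$ in the interior, relative to $C^\perp$, of their convex hull. The sufficiency part of that statement does not hold.

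**Example 2.1.** Let $C=\{(0,0,u):u\ge0\}$ and $S=\{(\pm1,0,1),(0,\pm1,1)\}$, so that $p=s=2$. Any three points of $S$ project onto a triangle with $O$ on its boundary, so the test is passed vacuously. Yet a separating vector would satisfy $a_3\ge0$, $a_3\le-|a_1|$ and $a_3\le-|a_2|$, whence $a=O$.

The regularity condition of [11] is not affected by this. The correct number follows from the theorems of Carathéodory and Steinitz [15], by an argument in the spirit of [4].

**Theorem 2.1.** *Let $p\ge1$. If every subset of $S$ with at most $s+p$ points is separable from $C$, then so is $S$. Whenever $1\le p\le s\le n$, the number $s+p$ cannot be lowered for $C=\{O\}\times\mathbb R_+^{n-p}$.*

**Proof.** A set $S$ is not separable from $C$ if and only if

(a) $\operatorname{proj}S$ positively spans $C^\perp$, and (b) $\operatorname{conv}S$ meets $\operatorname{ri}C$.

Indeed, if either condition fails, the separation theorem applies. If both hold, then (b) forces a separating vector into $C^\perp$, and (a) forces it to vanish.

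Suppose that (a) and (b) hold. Choose an affinely independent set $T\subseteq S$ of $t+1$ points and a point $\bar z\in\operatorname{ri}C\cap\operatorname{ri}\operatorname{conv}T$. Then $\operatorname{proj}T$ positively spans a linear subspace $W$, of dimension $w$, say. By Steinitz's Theorem, some $A\subseteq S$ with $|A|\le2(p-w)$ has projections which positively span $C^\perp/W$. Thus $T\cup A$ satisfies (a) and (b).

The projection maps $\operatorname{aff}T$ onto $W$ and $\operatorname{aff}S$ onto $C^\perp$. Comparing the fibres gives $t-w\le s-p$. Hence $|T\cup A|\le s+p$, unless $w=0$ and $t=s-p$.

In this last case $\operatorname{aff}T$ is the whole fibre of $\operatorname{aff}S$ over $O$, so it contains a point $y\in\operatorname{conv}A$. Following the ray from $y$ through $\bar z$, we see that $\bar z$ is a convex combination of $y$ and at most $t$ points of $T$. One point of $T$ can therefore be dropped, leaving at most $s+p$.

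For sharpness, put $c:=\sum_{j>s}e_j$ and
$$S:=\{c\pm e_i:1\le i\le p\}\cup\{e_j:p<j\le s\}.$$
This set has dimension $s$, has $s+p$ points, and satisfies (a) and (b). Deleting a point of the first kind destroys (a), and deleting one of the second kind destroys (b). □

## 3 A Helly-type condition for regularity

Let $m\ge1$ and $0\le p\le m$. Let $f:\mathbb R^N\to\mathbb R$ and $g:\mathbb R^N\to\mathbb R^m$ be continuous, and consider the problem
$$\min f(x),\quad\text{s.t. } g(x)\in D:=\{O\}\times\mathbb R_+^{m-p}.\tag{1}$$
We study it at a feasible point, normalized so that this point is $O$ and $f(O)=0$. Put
$$L_\lambda:=f-\langle\lambda,g\rangle,\qquad D^*:=\mathbb R^p\times\mathbb R_+^{m-p},\qquad\Lambda_\rho:=D^*\cap B_\rho.$$

**Definition 3.1.** Let $O\in U\subseteq\mathbb R^N$. Problem (1) is *regular on $U$* if $L_\lambda\ge0$ on $U$ for some $\lambda\in D^*$. It is *$k$-calm on $U$* if there is a constant $\rho>0$ such that
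$$\sum_{j=1}^k\alpha_jf(x^j)+\rho\operatorname{dist}\Big(\sum_{j=1}^k\alpha_jg(x^j);D\Big)\ge0\tag{2}$$
for all $x^1,\dots,x^k\in U$ and all $\alpha_j\ge0$ with sum one. A property holds *locally* if it holds on some $B_\varepsilon$, and *globally* if it holds on $\mathbb R^N$.

Global and local regularity are the properties expressed by conditions (16) and (19) of [11]. Local 1-calmness is Clarke's calmness [5], and it implies that $O$ is a local solution.

A constraint with $g_i(O)>0$ contributes nothing to (2) on a small ball. Such constraints may therefore be deleted when we deduce local regularity from local $k$-calmness.

Let $V$ be the linear span of $f,g_1,\dots,g_m$. Let $\mathcal M_k(U)$ be the closure, in $V^*$, of the set of nonnegative combinations of $k$ evaluations at points of $U$.

**Lemma 3.1.** *The following statements are equivalent:*

*(i) problem (1) is $k$-calm on $U$ with constant $\rho$;*

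*(ii) for any $k$ points of $U$ there is $\lambda\in\Lambda_\rho$ such that $L_\lambda$ is nonnegative at all of them;*

*(iii) $\max_{\lambda\in\Lambda_\rho}\varphi(L_\lambda)\ge0$ for every $\varphi\in\mathcal M_k(U)$.*

**Proof.** Since $\rho\operatorname{dist}(v;D)=\max_{\lambda\in\Lambda_\rho}\langle\lambda,-v\rangle$, the left-hand side of (2) equals $\max_{\lambda\in\Lambda_\rho}\sum_j\alpha_jL_\lambda(x^j)$. Thus (i) is equivalent to (ii) by the minimax theorem, and to (iii) by homogeneity and continuity. □

**Proposition 3.1.** *Problem (1) is regular on $U$ if and only if it is $(m+1)$-calm on $U$. In particular, if it is $k$-calm on $U$ and $\mathcal M_{m+1}(U')\subseteq\mathcal M_k(U)$, then it is regular on $U'$.*

**Proof.** Apply Helly's Theorem to the compact convex sets $\{\lambda\in\Lambda_\rho:L_\lambda(x)\ge0\}$, $x\in U$, and use Lemma 3.1. □

**Definition 3.2.** Consider the problems (1) with polynomial data of degree at most $d$. Let $h_d(m,N)$ be the least $k\ge1$ such that local $k$-calmness implies local regularity for all of them, and put $h_d(m):=\max_Nh_d(m,N)$. Let $h_d^{\rm gl}(m)$ be the analogous number for the global properties, again with $N$ unrestricted.

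These numbers are at most $m+1$. All our bounds for them hold for each value of $p$, which is therefore omitted from the notation. The next lemma produces lower bounds.

**Lemma 3.2.** *Let $\mathcal A$ be an affine space, of dimension at most $m$, of polynomials vanishing at $O$, and let $\mathcal B\subseteq\mathcal A$ be bounded. Suppose that no element of $\mathcal A$ has a local minimum at $O$. Suppose also that, for any $k$ points of $U$, some element of $\mathcal B$ is nonnegative at all of them. Then some problem (1), with data in the linear span of $\mathcal A$, is $k$-calm on $U$ and not locally regular.*

**Proof.** Choose $P_0,\dots,P_m\in\mathcal A$ whose convex hull contains $\mathcal B$, and put $f:=P_0$, $g_i:=P_0-P_i$. Every $L_\lambda$ belongs to $\mathcal A$. Every element of $\mathcal B$ equals $L_\lambda$ for some $\lambda\ge0$ with $\sum_i\lambda_i\le1$. Now apply Lemma 3.1. □

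## 4 Local regularity for cubic problems

In the $2m+1$ variables $y_0,\dots,y_{m-1},z_0,\dots,z_{m-1},w$, consider
$$\begin{aligned}f&=w^2+\sum_{i=0}^{m-1}z_i^2-2y_0^2z_0,\\ g_i&=2y_i^2z_i-y_{i-1}^2\quad(1\le i<m),\qquad g_m=w-y_{m-1}^2.\end{aligned}\tag{3}$$

**Theorem 4.1.** *Problem (1) with data (3) is $m$-calm on $B_{1/2}$ with constant $1$, and it is not locally regular. Consequently,*
$$h_d(m,N)=m+1\qquad\text{for all }d\ge3,\ N\ge2m+1.$$

**Proof.** With the convention $\lambda_0:=1$, we have
$$L_\lambda=w^2-\lambda_mw+\sum_{i=0}^{m-1}\big(z_i^2-2\lambda_iy_i^2z_i+\lambda_{i+1}y_i^2\big).\tag{4}$$

(A) *No $L_\lambda$, $\lambda\in\mathbb R^m$, is nonnegative near $O$.* Let $i\ge0$ be the largest index with $\lambda_i\ne0$. If $i=m$, take $w=t\lambda_m$ and the other variables zero; then $L_\lambda=(t^2-t)\lambda_m^2$. If $i<m$, take $y_i=t$, $z_i=\lambda_it^2$ and the other variables zero; then $L_\lambda=-\lambda_i^2t^4$. Both values are negative for small $t>0$.

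(B) *A multiplier for $m$ given points of $B_{1/2}$.* For $i=0,\dots,m-1$ in turn, select a point with the largest value of $y_i^2$ among those not yet selected. Call this value $b_i$, and put
$$\lambda_{i+1}:=2\lambda_i^2b_i.$$
Since $b_i\le1/4$, induction gives $0\le\lambda_{i+1}\le\lambda_i/2$. Hence $\sum_{i=1}^m\lambda_i\le1$ and $\lambda\in\Lambda_1$.

(C) *$L_\lambda$ is nonnegative at these points.* Consider the point selected at step $l$, and write $a_i:=y_i^2\le1/4$ for its coordinates. Completing the squares in (4) gives
$$L_\lambda\ge\sum_{i=0}^{m-1}\big(\lambda_{i+1}a_i-\lambda_i^2a_i^2\big)-\frac{\lambda_m^2}4.$$
For $i<l$ we have $a_i\le b_i$, so the $i$-th term equals $\lambda_i^2a_i(2b_i-a_i)\ge0$. The $l$-th term equals
$$\lambda_l^2b_l^2\ge\lambda_l^4b_l^2=\lambda_{l+1}^2/4.$$
The remaining terms sum to at least $-R_{l+1}$, where
$$R_i:=\sum_{r=i}^{m-1}\lambda_r^2a_r^2+\lambda_m^2/4.$$
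We have $R_i\le\lambda_i^2/4$ by descending induction. This is an equality for $i=m$, and for $i<m$ we get $R_i\le\lambda_i^2/16+\lambda_{i+1}^2/4\le\lambda_i^2/8$. Thus $L_\lambda\ge0$.

Lemma 3.1 gives $m$-calmness. The last assertion follows from Proposition 3.1, after adding dummy variables. □

By Proposition 3.1, the problem (3) is not locally $(m+1)$-calm. Hence no two levels of the hierarchy coincide, even for cubic data. In terms of moments, there are measures supported arbitrarily near $O$ whose $m+1$ moments (3) cannot be reproduced by $m$ atoms in $B_{1/2}$, even in the limit.

We now determine how the number of points depends on the number of variables.

**Theorem 4.2.** *For $m,N\ge1$, put $\mu:=\min\{m,\sqrt{mN},N^2\}$. Then*
$$\frac{\mu}{216}\le h_3(m,N)\le13\mu.$$

The proof needs two lemmas. The first is a uniform version of the usual dimension count. Let $F_n$ be the space of cubic forms on $\mathbb R^n$, with norm $\|c\|:=\max_{B_1}|c|$. Let $K_n$ be the largest integer less than $(n+1)(n+2)/6$.

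**Lemma 4.1.** *There are $\ell\in F_n^*$ and $\Gamma\ge1$ such that any $K_n$ points of $\mathbb R^n$ are zeros of some $c\in F_n$ with $\ell(c)=1$ and $\|c\|\le\Gamma$.*

**Proof.** The set $E$ of sums of $K_n$ evaluations is a polynomial image of $\mathbb R^{nK_n}$, and $nK_n<\dim F_n$. Hence $E$ lies in a proper algebraic subset of $F_n^*$. Choose $\ell$ and $\Gamma\ge1$ so that $\ell$ has distance at least $1/\Gamma$ from $E$ in the dual norm.

Since $t^3\mathrm{ev}_y=\mathrm{ev}_{ty}$ for all real $t$, the set $E$ contains the linear span of any $K_n$ evaluations. The distance of $\ell$ from such a span is the maximum of $\ell(c)$ over the forms of norm at most one which vanish at the corresponding points. Rescaling a maximizer gives the claim. □

The second lemma is the rank bound of [2, 13], in block form.

**Lemma 4.2.** *Given matrices $Z_1,\dots,Z_\nu\succeq0$ and $M$ linear functionals of this tuple, there is a tuple of positive semidefinite matrices of the same sizes with the same values of the functionals, with no larger total trace, and with ranks $r_i$ satisfying $\sum_ir_i(r_i+1)/2\le M$.*

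**Proof.** Among the positive semidefinite tuples with the prescribed values, those of least total trace form a nonempty compact convex set. Take an extreme point $Z'$ of it. If the inequality fails, the functionals annihilate a nonzero tuple $H$ of symmetric matrices with $\operatorname{range}H_i\subseteq\operatorname{range}Z_i'$. For small $t$ the tuples $Z'\pm tH$ are admissible. By minimality they have the same total trace as $Z'$, which contradicts extremality. □

**Proof of Theorem 4.2.** Parts (A) and (B) give the lower bound, and parts (C) and (D) the upper bound.

(A) *If $n\ge2$, $\nu\ge1$, $m\ge\nu n^3$ and $N\ge3\nu n$, then $h_3(m,N)>\nu n^2/6$.*

We join $\nu$ copies of Lemma 4.1 by repeated squaring, a device familiar from degenerate semidefinite systems [16]. For $i=1,\dots,\nu$, take variables $y_i\in\mathbb R^n$ and $u_i,v_i,w_i\in\mathbb R$. Let $\mathcal A$ consist of the polynomials
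$$P=\sum_{i=1}^\nu\big(c_i(y_i)+\sigma_i\|y_i\|^2+Q_i\big),$$
$$Q_i:=2u_i^2+2\sigma_iu_iv_i+\tau_iv_i^2+2\tau_iu_iw_i+t_{i+1}w_i^2.$$
Here $c_i\in F_n$ and $\sigma_i,\tau_i\in\mathbb R$ are parameters, $t_i:=\ell(c_i)$, $t_{\nu+1}:=0$, and we impose $t_1=1$. The set $\mathcal A$ is an affine space of dimension at most $\nu(\dim F_n+2)\le\nu n^3\le m$. There are $\nu(n+3)\le N$ variables.

Suppose that some $P\in\mathcal A$ has a local minimum at $O$. Then each $Q_i$ is positive semidefinite. If $t_{i+1}=0$, this forces $\tau_i=0$ and then $\sigma_i=0$. The odd function $c_i$ is then nonnegative near $O$, so $c_i=0$ and $t_i=0$. Descending from $i=\nu$, we obtain $t_1=0$, a contradiction.

Now put $\varepsilon:=1/(2\Gamma)$, and take $\nu K_n$ points of $B_\varepsilon$. For $i=1,\dots,\nu$ in turn, select $K_n$ points with the largest values of $\|y_i\|$ among those not yet selected. Let $b_i$ be the least of these $K_n$ values. By Lemma 4.1, choose $c_i$ vanishing at the $y_i$-components of the selected points, with $\ell(c_i)=t_i$ and $\|c_i\|\le\Gamma t_i$. Put
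$$\sigma_i:=\Gamma t_ib_i,\quad\tau_i:=\sigma_i^2,\quad t_{i+1}:=\sigma_i^4\qquad(i<\nu),$$
and $\sigma_\nu:=\tau_\nu:=0$. Then $0\le\sigma_i\le t_i/2$ and $0\le t_{i+1}\le t_i/2$. The resulting polynomials therefore lie in a fixed bounded set. Moreover,
$$Q_i=(u_i+\sigma_iv_i)^2+(u_i+\tau_iw_i)^2\ge0.$$

Consider a point selected at step $l$. For $i<l$ we have $\|y_i\|\le b_i$, so $|c_i(y_i)|\le\sigma_i\|y_i\|^2$. Also $c_l(y_l)=0$. This gives $P\ge0$ at the point if $l=\nu$. If $l<\nu$, it gives
$$P\ge\sigma_lb_l^2-\Gamma\varepsilon^3\sum_{i>l}t_i\ge\sigma_lb_l^2-2\Gamma\varepsilon^3\sigma_l^4\ge\sigma_lb_l^2\,(1-2\Gamma^4\varepsilon^4)\ge0,$$
where we used $\sigma_l^3\le\Gamma^3\varepsilon b_l^2$. Lemma 3.2 now gives $h_3(m,N)>\nu K_n$. Finally, $K_n\ge n^2/6$ for $n\ge2$.

(B) *Choice of $n$ and $\nu$.* If $m<8$ or $N<6$, then $\mu\le25$ and the lower bound is trivial. Otherwise, put
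$$\Delta:=\min\big\{m^{1/3},\,N/3,\,\max\{2,\sqrt{m/N}\}\big\},\qquad n:=\lfloor\Delta\rfloor,\qquad\nu:=\Big\lfloor\min\Big\{\frac m{n^3},\frac N{3n}\Big\}\Big\rfloor.$$
Then $n\ge\max\{2,\Delta/2\}$ and $\nu\ge1$. By (A),
$$h_3(m,N)\ge\tfrac1{12}\min\{m/n,\ Nn/3\}.$$
We have $m/n\ge\min\{m/2,\sqrt{mN}\}\ge\mu/2$. Since $Nm^{1/3}=(N^2)^{1/3}(\sqrt{mN})^{2/3}\ge\mu$, we also have
$$Nn\ge\tfrac12\min\{Nm^{1/3},\,N^2/3,\,\sqrt{mN}\}\ge\mu/6.$$
The lower bound follows.

(C) *Decomposition of the third moments.* If $m\le N$, then $\mu=m$ and the upper bound follows from Proposition 3.1. Let $m>N$, so that $\mu\ge N$. After deleting the inactive constraints, every $P\in V$ vanishes at $O$. Let $M$ be the dimension of $\{c_P:P\in V\}$. Then $M\le\min\{2m,N^3\}$, so $4\sqrt{MN}\le6\mu$.

Given $\varepsilon>0$, put $\eta:=\varepsilon/2$ and $\delta:=\eta/(4N^4)$. Let $\varphi=\sum_j\alpha_j\mathrm{ev}_{x^j}$ be a finite sum with $\alpha_j\ge0$ and $x^j\in B_\delta$. By Proposition 3.1, it suffices to prove that $\varphi\in\mathcal M_k(B_\varepsilon)$ for $k=\lfloor13\mu\rfloor$.

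Introduce the moments
$$b:=\sum_j\alpha_jx^j,\qquad\Sigma:=\sum_j\alpha_jx^j(x^j)^T,\qquad T_{irl}:=\sum_j\alpha_jx_i^jx_r^jx_l^j.$$
After an orthogonal change of coordinates, $\Sigma=\operatorname{diag}(s_1^2,\dots,s_N^2)$ with $s_1\ge\dots\ge s_N\ge0$. By the Cauchy–Schwarz inequality, $|T_{irl}|\le\delta s_rs_l$.

For $P\in V$, put $A_P:=\frac12\nabla^2P(O)$ and $A_P^i:=\frac12\partial_i\nabla^2P$. The constant matrix $A_P^i$ depends only on $c_P$, and linearly. We have
$$\varphi(P)=\langle\nabla P(O),b\rangle+\langle A_P,\Sigma\rangle+\varphi(c_P),\qquad\varphi(c_P)=\frac13\sum_{i,r,l}(A_P^i)_{rl}T_{irl}.\tag{5}$$

We group the last sum according to the least index. If the least index $i$ occurs $\omega$ times in a triple, then a fraction $\omega/3$ of the orderings of that triple begin with $i$. Hence $\varphi(c_P)=\sum_i\langle A_P^i,G_i\rangle$, where $(G_i)_{rl}:=T_{irl}/\omega$ if $r,l\ge i$, and $(G_i)_{rl}:=0$ otherwise.

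Let $\Theta_i:=\operatorname{diag}(0,\dots,0,s_i,\dots,s_N)$. Then $G_i=\Theta_iZ_i\Theta_i$ for a symmetric matrix $Z_i$ whose entries have modulus at most $\delta$. The eigenvalues of $Z_i$ have modulus at most $N\delta$. We can therefore write $Z_i=\eta(Z_i^+-Z_i^-)$ with $Z_i^\pm\succeq0$ and
$$\sum_{i,\pm}\operatorname{tr}Z_i^\pm\le N^3\delta/\eta=1/(4N).\tag{6}$$
With $W_i^\pm:=\Theta_iZ_i^\pm\Theta_i$, we obtain
$$\varphi(c_P)=\eta\sum_i\langle A_P^i,W_i^+-W_i^-\rangle\qquad(P\in V).\tag{7}$$

Condition (7) amounts to $M$ linear equations on the $2N$ matrices $Z_i^\pm$. By Lemma 4.2, we may replace these matrices, keeping (6) and (7), so that their ranks satisfy $\sum(r_i^\pm)^2\le2M$. Then $\sum r_i^\pm\le2\sqrt{MN}$. From (6) and the ordering of the $s_i$, we also get
$$\operatorname{tr}W_i^\pm\le\frac{s_i^2}{4N},\qquad W_0:=\frac12\Sigma-\sum_{i,\pm}W_i^\pm\succeq0.\tag{8}$$

(D) *Construction of the points.* If $s_i=0$, then $W_i^\pm=0$. For each $i$ with $s_i>0$, put $\beta_i:=s_i^2/(4\eta^2)$. For each sign, put $\kappa:=\max\{1,r_i^\pm\}\le N$ and write
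$$W_i^\pm=\frac{\beta_i}\kappa\sum_{j=1}^\kappa\xi^j(\xi^j)^T.$$
By (8), $\|\xi^j\|\le\eta$. Give the weight $\beta_i/(2\kappa)$ to each of the points $v+\xi^j$ and $v-\xi^j$, where $v=\pm\eta e_i$ according to the sign. These points lie in $B_\varepsilon$.

Every cubic polynomial satisfies
$$\tfrac12\big(P(v+\xi)+P(v-\xi)\big)=P(v)+\tfrac12\xi^T\nabla^2P(v)\xi.$$
The points just chosen therefore define the functional
$$P\longmapsto\beta_iP(\pm\eta e_i)+\langle A_P\pm\eta A_P^i,W_i^\pm\rangle.$$
Let $\psi$ be the sum of all these functionals. It uses at most $4\sqrt{MN}+4N$ points. Since $P(\eta e_i)+P(-\eta e_i)=2\eta^2(A_P)_{ii}$, formulas (5) and (7) give
$$(\varphi-\psi)(P)=\langle\nabla P(O),b\rangle+\langle A_P,W_0\rangle\qquad(P\in V).$$

The first term is $\lim_{t\downarrow0}P(tb)/t$. By (8), the second is a sum of $N$ terms of the form
$$\langle A_P,\xi\xi^T\rangle=\frac{P(t\xi)+P(-t\xi)}{2t^2},$$
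where $t>0$ may be arbitrarily small. Thus $\varphi$ is a limit of nonnegative combinations of at most $4\sqrt{MN}+6N+1\le13\mu$ evaluations in $B_\varepsilon$. □

## 5 Comparison with quadratic problems and with global regularity

The following theorem completes the determination of $h_d(m)$ for all degrees. Its upper bound combines Lemma 4.2 with a rank-one decomposition of the kind used in [17].

**Theorem 5.1.** *We have $h_1(m)=1$ and $h_2(m)=\lfloor(\sqrt{8m+17}-1)/2\rfloor$.*

**Proof.** For affine data, a convex combination of evaluations is the evaluation at the barycentre. Hence $h_1(m)=1$.

The number claimed for $h_2(m)$ is the largest $r$ with $r(r+1)/2\le m+2$. Quadratic polynomials are linear functions of $Y(x):=(1,x)(1,x)^T$, where $(1,x)$ is a column vector. Let $Y$ be a convex combination of matrices $Y(x^j)$ with $x^j\in B_\delta$.

Apply Lemma 4.2 to $Y$, preserving the upper left entry and the $m+1$ functionals given by $f$ and $g$. We obtain a matrix $GG^T$ of trace at most $1+\delta^2$, where $G$ has $r$ columns and its first row is a unit vector. After multiplying $G$ on the right by an orthogonal matrix, this row is $(1,\dots,1)/\sqrt r$. Hence
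$$GG^T=\frac1r\sum_{j=1}^rY(\xi^j),\qquad\sum_j\|\xi^j\|^2\le r\delta^2.$$
Thus $\mathcal M_{m+1}(B_\delta)\subseteq\mathcal M_r(B_{\delta\sqrt r})$, and $h_2(m)\le r$ by Proposition 3.1.

Conversely, let $N:=r-1\ge1$ and
$$\mathcal A:=\{\langle b,x\rangle+x^TAx:\operatorname{tr}A=-1\}.$$
This space has dimension $r(r+1)/2-2\le m$, and none of its elements has a local minimum at $O$. Any $N$ points of $B_1$ lie in a hyperplane $\langle v,x\rangle=\gamma$ with $\|v\|=1$ and $|\gamma|\le1$. They are then zeros of $\langle v,x\rangle(\gamma-\langle v,x\rangle)\in\mathcal A$. Lemma 3.2 gives $h_2(m)>N$. □

The next theorem shows that Theorem 4.1 is a local phenomenon. When the test points may be taken far away, degree four is needed to attain Helly's bound for large $m$.

**Theorem 5.2.** *We have*
$$\tfrac13m^{2/3}\le h_3^{\rm gl}(m)\le3(m+1)^{2/3}+\sqrt{2m+4},$$
*while $h_d^{\rm gl}(m)=m+1$ for $d\ge4$.*

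**Proof.** (A) *Lower bound for cubics.* Let $n$ be the largest integer with $\binom{n+2}3\le m+1$. Then $(n+2)^3>6m$. Apply Lemmas 4.1 and 3.2 with $\mathcal A=\{c\in F_n:\ell(c)=1\}$ and $U=\mathbb R^n$. This gives
$$h_3^{\rm gl}(m)\ge K_n+1\ge(n+2)^2/9\ge m^{2/3}/3.$$

(B) *Every linear functional on an $M$-dimensional space $V_3$ of cubic forms is a sum of at most $3M^{2/3}$ evaluations.*

Let $W\subseteq V_3$ be a subspace of dimension $e\ge1$, and let $F:\mathbb R^N\to\mathbb R^e$ be the map given by a basis of $W$. Choose $x$ with $F(x)\ne O$ at which the Jacobian $F'(x)$ has its maximal rank $r$. Since $F'(x)x=3F(x)$, there is an $r$-dimensional linear subspace $E\ni x$ on which $F'(x)$ is injective.

By the constant rank theorem, $F(E)$ contains the image of a neighbourhood of $x$. A form in $W$ which vanishes on $E$ therefore vanishes identically. Hence $e\le\binom{r+2}3\le r^3$. The subspace $\{c\in W:\nabla c(x)=O\}$ has dimension $e'=e-r\le e-e^{1/3}$, and concavity gives $(e')^{2/3}\le e^{2/3}-2/3$.

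Iterating from $W=V_3$, we find $K\le\frac32M^{2/3}$ points at which the gradient of no nonzero $c\in V_3$ vanishes simultaneously. The map
$$(\xi^1,\dots,\xi^K)\mapsto\sum_j\mathrm{ev}_{\xi^j}\in V_3^*$$
is a submersion at this tuple, so its image $I$ has an interior point. Also $tI=I$ for every real $t\ne0$. As in Blekherman and Teitler [3], it follows that $I+I=I-I=V_3^*$.

(C) *Upper bound for cubics.* Let $\varphi$ be a convex combination of evaluations. By the proof of Theorem 5.1, some convex combination $\varphi'$ of at most $\sqrt{2m+4}$ evaluations agrees with $\varphi$ on the parts of degree at most two of $f,g_1,\dots,g_m$. By (B), there are at most $3(m+1)^{2/3}$ points $\xi^j$ such that, for all $P\in V$,
$$(\varphi-\varphi')(P)=(\varphi-\varphi')(c_P)=\sum_jc_P(\xi^j)=\lim_{t\to+\infty}t^{-3}\sum_jP(t\xi^j).$$
Proposition 3.1 gives the bound.

(D) *Quartics.* On $\mathbb R^{m+1}$, let $\mathcal A$ consist of the polynomials
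$$\sum_{i<l}x_i^2x_l^2-\sum_i\gamma_ix_i^4,\qquad\sum_i\gamma_i=1.$$
None has a local minimum at $O$, because some $\gamma_i$ is positive. Given $m$ points, mark for each of them the index of one coordinate of largest modulus. If $i$ is an unmarked index, the polynomial with $\gamma=e_i$ is nonnegative at all $m$ points. Lemma 3.2 completes the proof. □

## 6 Comparison with metric regularity

Let $R$ be the feasible region of (1). As in [11], we call $g$ *metrically regular* at $O$ if $\operatorname{dist}(x;R)$ is bounded near $O$ by a constant multiple of $\operatorname{dist}(g(x);D)$. For differentiable data, the Karush–Kuhn–Tucker (KKT) multipliers are the $\lambda\in D^*$ with $\nabla L_\lambda(O)=O$ and $\langle\lambda,g(O)\rangle=0$.

Under the Mangasarian–Fromovitz condition the number of points needed can still be $m+1$. What does lower it is a small dimension of the set of KKT multipliers.

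**Theorem 6.1.** *(i) Let $f$ and $g$ be differentiable at $O$, and let the set of KKT multipliers be nonempty and of dimension $q$. Then local $(q+2)$-calmness implies local regularity.*

*(ii) For every $m\ge1$ there is a cubic problem with $m$ inequality constraints which is locally $m$-calm but not locally regular, although metric regularity and the Mangasarian–Fromovitz condition hold at $O$. Its set of KKT multipliers has dimension $m-1$, so the number $q+2$ in (i) is sharp for every $q\ge0$.*

**Proof.** (i) Delete the inactive constraints. Suppose that the problem is $(q+2)$-calm on $B_\varepsilon$ with constant $\rho$, and fix $x^1,\dots,x^{q+1}\in B_\varepsilon$. For $P\in V$ we have $\langle\nabla P(O),v\rangle=\lim_{t\downarrow0}P(tv)/t$. Lemma 3.1 therefore gives
$$\max_{\lambda\in\Lambda_\rho}\Big(\sum_j\alpha_jL_\lambda(x^j)+\langle\nabla L_\lambda(O),v\rangle\Big)\ge0$$
for all convex weights $\alpha_j$ and all $v\in\mathbb R^N$.

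The expression in parentheses is affine in $\lambda$ and in $(\alpha,v)$, and $\Lambda_\rho$ is compact. By the minimax theorem [14], a single $\lambda\in\Lambda_\rho$ makes it nonnegative for all $(\alpha,v)$. This $\lambda$ is a KKT multiplier, and $L_\lambda(x^j)\ge0$ for every $j$. Helly's Theorem, applied in the $q$-dimensional affine hull of the KKT multipliers, gives regularity on $B_\varepsilon$.

(ii) Starting from (3), consider the problem with $p=0$ and data
$$\tilde f:=f-g_m,\qquad\tilde g_i:=g_i-g_m\quad(i<m),\qquad\tilde g_m:=-g_m.$$
Its Lagrangian with multiplier $\tilde\lambda$ is the polynomial (4), with
$$\lambda_i=\tilde\lambda_i\quad(i<m),\qquad\lambda_m=1-\sum_{i=1}^m\tilde\lambda_i.$$
Part (A) of the proof of Theorem 4.1 excludes local regularity. The multipliers constructed in part (B) satisfy $\lambda\ge0$ and $\sum_{i=1}^m\lambda_i\le1$, so they correspond to vectors $\tilde\lambda\in\Lambda_1$. Hence the problem is $m$-calm on $B_{1/2}$.

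Each $\tilde g_i$ is the sum of $-w$ and a function of $(y,z)$. Decreasing $w$ therefore increases all the constraints at unit rate. This gives the Mangasarian–Fromovitz condition, as well as $\operatorname{dist}(x;R)\le\operatorname{dist}(\tilde g(x);D)$ for every $x$.

Finally, the gradient of (4) at $O$ vanishes exactly when $\lambda_m=0$. The KKT multipliers thus form the simplex $\{\tilde\lambda\ge0:\sum_i\tilde\lambda_i=1\}$, which has dimension $m-1$. □

## 7 Further developments

The constants in Theorems 4.2 and 5.2 have not been optimized. In particular, Theorems 4.1 and 4.2 place the least $N$ with $h_3(m,N)=m+1$ between $m/169$ and $2m+1$, and its exact value remains to be found. It would also be interesting to determine $h_d(m,N)$ for $d\ge4$ when $N$ is small compared with $m$, and to obtain analogous results for vector extremum problems.
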